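# Optimization Despite Shocks: A 1/t Threshold and PSPACE-Hardness in Network Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicator dynamics in a network zero-sum game can be chaotic. Nevertheless, Piliouras and Shamma showed that all interior orbits approach one face of the state space, and that optimizing over this face bounds an agent's long-run payoff in polynomial time. We determine how much outside interference such predictions withstand. At each integer time $t$, an adversary may reassign a fraction $\varepsilon_t$ of every agent's mixed strategy.

For games with a unique Nash equilibrium and no payoff ties, the threshold has order $1/t$. If $t\varepsilon_t\to0$, optimizing over the face gives exactly the lowest payoff that can recur. If $\varepsilon_t\to0$ and $t\varepsilon_t\to\infty$, that payoff is instead a minimum over the sink component of the improvement graph, and comparing it with a given number is PSPACE-complete. It is PSPACE-hard even to tell whether an agent's payoff always converges to its maximum or can return arbitrarily close to its minimum forever. This holds with at most two strategies per agent, bounded integer payoffs, bounded degree and bounded treewidth.

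## 1 Introduction

A long-run prediction about a decentralized system is useful only if it tolerates small departures from the model. Firms occasionally retry abandoned strategies, and populations receive migrants. One would hope that such disturbances can be ignored, at least when they fade with time.

Piliouras and Shamma [16] gave a method for making long-run predictions without convergence to equilibrium. In a network zero-sum game, all interior replicator orbits approach the face $X_W$ spanned by an equilibrium of maximum support. This face is computable in polynomial time, and it serves as a convex relaxation of the limit sets. One application concerns *margins of survival*: minimizing a firm's payoff over $X_W$ gives a level below which the payoff cannot keep falling.

We ask how far this method extends when the orbit is disturbed, and whether another efficient method can take over where it fails.

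**Our results.** At time $k=1,2,\dots$, a shock reassigns at most a fraction $\varepsilon_k$ of each agent's mixed strategy. The *margin* of an agent is the infimum of her $\liminf$ payoff, over all interior starting points and all such shocks. We consider games with a unique equilibrium and no payoff ties. Almost every game on a given graph without isolated vertices has these properties.

- If $k\varepsilon_k\to0$, every shocked orbit still approaches $X_W$. The margin equals the bound of [16], so it is computable in polynomial time. The total size of the shocks may be infinite.
- If $\varepsilon_k\to0$ and $k\varepsilon_k\to\infty$, the margin is the minimum payoff over the sink component of the improvement graph. Suitable shocks attain it from every interior starting point.
- In the second regime the problem is PSPACE-complete. For a payoff with range $[0,1]$, it is PSPACE-hard to distinguish margin $0$ from margin $1$, even when $X_W$ is a square on which that payoff is identically $1$.

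Thus the margin is easy to compute for shocks of size $1/(k\ln k)$, and PSPACE-hard to approximate for shocks of size $(\ln k)/k$. Hardness also holds for random shocks of a small fixed size.

**A benchmark example: Matching Pennies with an entrant.** Three agents choose between on and off, and agent $i$ is on with probability $x_i$. Their gains from being on are
$$1-2x_2-4x_3,\qquad 2x_1-1,\qquad 4x_1-3 .$$
These are the gains of a network zero-sum game with unique equilibrium $(\frac12,\frac12,0)$. Without shocks, agents 1 and 2 approach an orbit of Matching Pennies and the entrant, agent 3, dies out. The entrant does profit while $x_1$ is near $1$, but these periods are too short.

The following informal calculation suggests the threshold. By time $t$, shocks can raise the K-L divergence from equilibrium by order $\sum_{k\le t}\varepsilon_k$. The pennies orbit then lingers near each corner for a time of that order. An entrant reintroduced at level $\varepsilon_t$ needs time of order $\ln(1/\varepsilon_t)$ to take over. The two times balance when $\varepsilon_k$ has order $1/k$.

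In a general game the motion on $X_W$ may be chaotic, and we have no explicit way to steer it to a corner. We use volume instead. The flow preserves volume in logarithmic coordinates, while shocks enlarge the reachable set at a rate given by the Brunn–Minkowski inequality. This set becomes too large to avoid the corners.

**Related Work.** The monotonicity of cross entropy goes back to Akin and Losert [1], and was used for networks in [16]. Exponential extinction in generic single-population zero-sum games without shocks appears in Knebel et al. [12]. Lyapunov functions that are products of powers are standard in permanence theory [11].

Papadimitriou and Piliouras [15] proposed sink components as a description of perturbed learning; see also [5]. The closest work is that of Biggar and Shames [6]. They show that in two-player zero-sum games the sink component determines the unique attractor, which can be larger than $X_W$ and can be found by graph search. Our Lemma 3.2 adapts their Lyapunov function to networks, using the equation for product distributions in [4]. These works concern perturbations whose permitted size is constant in time. Vanishing perturbations are known to confine limit sets to the chain recurrent set [3], but that fact does not locate the $1/t$ threshold. Volume growth of reachable sets has been used for navigation in incompressible flows [7].

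Questions about sink equilibria are PSPACE-complete in general graphical games and other succinct games [10, 13]. Replicator dynamics is Turing complete in general matrix games [2]. These results do not impose the zero-sum condition, under which every influence of one agent on another comes with an opposite reaction. Our reduction uses the reactions to synchronize an asynchronous computation. Its three-phase clock is a classical device [14].

## 2 Preliminaries

### 2.1 Separable zero-sum multiplayer games

There are $n$ agents on the vertices of a graph, and agent $i$ has a finite strategy set $S_i$. Write $S=\prod_iS_i$ and $X=\prod_i\Delta(S_i)$. We identify pure profiles with vertices of $X$.

As in [16], we use the pairwise constant-sum representation of [9]. Each edge carries payoff matrices with $A^{j,i}=c_{ij}\mathbf 1-(A^{i,j})^{\mathrm T}$. Strategy $a$ of agent $i$ earns $u_{ia}(x)=\sum_j(A^{i,j}x_j)_a$, which is linear in $x$. The agent earns $u_i(x)=\sum_ax_{ia}u_{ia}(x)$. Define
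$$M(y,x)=\sum_{i,a}(y_{ia}-x_{ia})u_{ia}(x)=\sum_{\{i,j\}}\big(y_i^{\mathrm T}A^{i,j}x_j-x_i^{\mathrm T}A^{i,j}y_j\big).$$
Then $M(y,x)=-M(x,y)$, and $q$ is a Nash equilibrium exactly when $M(y,q)\le0$ for all $y\in X$.

**Definition 2.1.** *A game is nondegenerate if it has a unique Nash equilibrium $q$, and $u_{ia}(s)\ne u_{ib}(s)$ for all $i$, all $a\neq b$ and all $s\in S$.*

We assume nondegeneracy throughout Sections 3 and 4. Appendix C shows that it is generic. Fix $\gamma,\Lambda>0$ such that all these differences satisfy $\gamma\le|u_{ia}(s)-u_{ib}(s)|\le\Lambda$.

Let $W_i$ be the support of $q_i$, and put $W=\prod_iW_i$ and $X_W=\prod_i\Delta(W_i)$. A pair $r=(i,a)$ with $a\notin W_i$ is an *unused strategy*. The total probability of the unused strategies is $m(x)=\sum_rx_r$.

The *improvement graph* on $S$ has an arc $s\to s'$ when the two profiles differ for one agent only and she prefers $s'$. A *sink component* is a strongly connected component that no arc leaves.

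### 2.2 Replicator dynamics

Let $\Phi^t$ be the flow of $\dot x_{ia}=x_{ia}(u_{ia}(x)-u_i(x))$. Choose a reference strategy $0\in W_i$ for each agent. In the coordinates $\ln(x_{ia}/x_{i0})$, the flow preserves volume on the interior of $X$, and also on the relative interior of $X_W$ [16, proof of Theorem 3.3].

Let $z\in\mathbb R^d$ list the coordinates $z_{ia}=\ln(x_{ia}/x_{i0})$ with $a\in W_i\setminus\{0\}$, and put $z_{i0}=0$. Let $p(z)$ be the point of $X_W$ with these coordinates. The vector field on this face, $f_{ia}(z)=u_{ia}(p(z))-u_{i0}(p(z))$, is globally Lipschitz. Its time-one map is denoted by $\Psi$. Since $\|x-p(z)\|_1=2m(x)$, interior orbits satisfy
$$\dot z=f(z)+O(m).\tag{2.1}$$

The cross entropy is $D(x)=-\sum_{i,a}q_{ia}\ln x_{ia}$. If $q_{\min}$ is the smallest positive entry of $q$, then
$$\|z\|_\infty\le D(x)/q_{\min}.\tag{2.2}$$

### 2.3 Shocks, features and margins

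**Definition 2.2.** *A budget is a sequence $\varepsilon=(\varepsilon_k)_{k\ge1}$ in $[0,1)$. An $\varepsilon$-orbit starts in the interior of $X$, follows the flow between integer times, and jumps at time $k$ to*
$$x(k)=(1-\varepsilon_k)\,x(k^-)+\varepsilon_k\xi_k,\qquad \xi_k\in X.$$
*The margin of a continuous feature $F:X\to\mathbb R$ is*
$$\operatorname{mar}_\varepsilon(F)=\inf_{\varepsilon\text{-orbits}}\ \liminf_{t\to\infty}F(x(t)).$$

Equivalently, $x(k)$ may be any state with $x(k)\ge(1-\varepsilon_k)x(k^-)$ in every coordinate. So smaller shocks are allowed, as is no shock at all, and orbits remain interior. The zero budget gives the quantity studied in [16, Appendix A.1].

Write $x[s]=\prod_ix_{is_i}$. A feature is *multilinear* if $F(x)=\sum_sx[s]F(s)$. Every payoff $u_i$ is multilinear.

### 2.4 Three classical tools

**Tucker's theorem [17].** For every real antisymmetric matrix $M$ there is a probability vector $\mu$ with $M\mu\le0$ and $\mu-M\mu>0$ in every coordinate.

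**The Efron–Stein inequality [8, Chapter 3].** Let $s$ have independent coordinates, and let $s^{(i)}$ be obtained by resampling coordinate $i$. Then $\operatorname{Var}\phi(s)\le\frac12\sum_i\mathbb E(\phi(s)-\phi(s^{(i)}))^2$ for every bounded $\phi$.

**The Brunn–Minkowski inequality [8, Chapter 4].** Nonempty compact sets $U,U'\subset\mathbb R^d$ satisfy $\operatorname{vol}(U+U')^{1/d}\ge\operatorname{vol}(U)^{1/d}+\operatorname{vol}(U')^{1/d}$.

## 3 Topology of Persistence under Shocks

### 3.1 Systems below the threshold

The probability of an unused strategy need not decrease along the flow. We first bound it by a quantity that does.

**Lemma 3.1.** *There are constants $g,B>0$, and numbers $g_r\ge g$ for the unused strategies $r$, such that the following hold along interior orbits of the flow.*

*(a) $\dot D=-\sum_rg_rx_r$.*

*(b) For each $r$ there is a function $y_r=\sum_{j,a}\lambda^r_{ja}\ln x_{ja}$ with $\dot y_r=-g_r+O(m)$. The vector $\lambda^r$ sums to zero over each agent's strategies, equals $1$ at $r$, and vanishes at the other unused strategies.*

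*(c) For each $r$ there is a function $V_r=x_r\prod_{j}\prod_{a\in W_j}x_{ja}^{-b^r_{ja}}$ with $0\le b^r_{ja}\le Bq_{ja}$ and $\dot V_r\le-gV_r$.*

*Proof.* Apply Tucker's theorem to $(M(s,s'))_{s,s'\in S}$. Each term of $M(s,s')$ involves only one coordinate of $s'$. Hence $(M\mu)_s=M(s,\bar\mu)$, where $\bar\mu\in X$ lists the marginals of $\mu$. It follows that $\bar\mu$ is an equilibrium, so $\bar\mu=q$. For $s\notin W$ we get $\mu_s=0$, and therefore $M(s,q)<0$.

Taking $s$ with exactly one unused strategy $r=(i,a)$ shows that $g_r:=u_i(q)-u_{ia}(q)>0$. Choose $g>0$ below all the $g_r$. Then
$$\dot D=-M(q,x)=M(x,q)=-\sum_rg_rx_r,$$
which proves (a).

Let $Z$ be the space of vectors parallel to $X_W$, and put $\beta(v,w)=\sum v_{ja}u_{ja}(w)$ for $v,w\in Z$. Suppose $\beta(\cdot,w)=0$. Then $q+tw$ makes each agent $j$ indifferent on $W_j$. As all $g_r$ are positive, it is an equilibrium for small $t$, so $w=0$. Thus $\beta$ is nonsingular.

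Given $r=(i,a)$, start with the unit vector at $r$ minus $q_i$, placed in agent $i$'s coordinates. Since $\beta$ is nonsingular, we can add an element of $Z$ to obtain $\lambda^r$ with $\sum\lambda^r_{ja}u_{ja}(w)=0$ for all $w\in Z$. The linear function $\dot y_r=\sum\lambda^r_{ja}u_{ja}(x)$ is then constant on $X_W$, and its value at $q$ is $-g_r$. This proves (b).

Finally, put $V_r=\exp(y_r+\kappa D)$. For large $\kappa$, (a) and (b) give $\dot V_r\le-gV_r$. The exponents $b^r_{ja}=\kappa q_{ja}-\lambda^r_{ja}$ are also nonnegative for large $\kappa$. Choose $B$ to bound the ratios $b^r_{ja}/q_{ja}$. $\square$

**Theorem 3.1.** *For every nondegenerate game there is $c>0$ such that, if $\limsup_kk\varepsilon_k<c$, every $\varepsilon$-orbit has all its limit points in $X_W$.*

*Proof.* Take $c=1/(nB)$ and put $\pi_k=\prod_{j\le k}(1-\varepsilon_j)^{-nB}$. The flow does not increase $D$, and shock $k$ increases it by at most $-n\ln(1-\varepsilon_k)$. So, with $C=e^{BD(x(0))}$, at all times before $k$ we have
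$$1\le V_r/x_r\le e^{BD}\le C\pi_{k-1}.$$
Shock $k$ multiplies $V_r/x_r$ by at most $\pi_k/\pi_{k-1}$, and adds at most $\varepsilon_k$ to $x_r$. Therefore
$$\frac{V_r(x(k))}{\pi_k}\le e^{-g}\,\frac{V_r(x(k-1))}{\pi_{k-1}}+C\varepsilon_k.\tag{3.1}$$

For some $c'<c$ we have $\varepsilon_k\le c'/k$ for all large $k$. Then (3.1) gives $V_r(x(k))/\pi_k=O(1/k)$, while $\pi_k=O(k^{c'/c})$. Since $V_r$ decreases between shocks, $x_r(t)\le V_r(x(t))=O(t^{c'/c-1})\to0$. $\square$

### 3.2 Systems above the threshold

We first limit where any vanishing shocks can lead, using the Lyapunov function of [6].

**Lemma 3.2.** *The improvement graph has a unique sink component $H$, and $W\subseteq H$. The function $h(x)=\sum_{s\in H}x[s]$ satisfies $\dot h\ge\gamma h(1-h)$ along the flow. On every $\varepsilon$-orbit,*
$$\limsup_{t\to\infty}\big(1-h(x(t))\big)\le\frac{n\limsup_k\varepsilon_k}{1-e^{-\gamma}}.$$

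*Proof.* Let $H$ be any sink component. Antisymmetry of $M$ gives
$$\frac{d}{dt}x[s]=x[s]M(s,x)=-x[s]M(x,s)=\sum_{i,a}x[s]\,x_{ia}\big(u_i(s)-u_i(a,s_{-i})\big).$$
The weight $x[s]x_{ia}$ is symmetric in the two profiles $s$ and $(a,s_{-i})$. When we sum over $s\in H$, pairs of profiles inside $H$ therefore cancel. Every remaining pair is an arc entering $H$, so its payoff difference is at least $\gamma$.

By the Efron–Stein inequality for the indicator of $H$, the remaining pairs have total weight at least $h(1-h)$. Thus $\dot h\ge\gamma h(1-h)$, and $h\to1$ on every interior orbit of the flow.

Two disjoint sets cannot both have this property, so $H$ is unique. Along the same orbit $D$ is bounded, so $x[s]$ stays bounded away from zero for each $s\in W$. Hence $W\subseteq H$.

For the last claim, we may assume that its right side is below $1$. Take any $\theta$ with $n\limsup_k\varepsilon_k<\theta<1-e^{-\gamma}$. Every sufficiently late shock multiplies $h$ by at least $(1-\varepsilon_k)^n\ge1-\theta$. The numbers $\rho_k=1/h(x(k))-1$ then satisfy
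$$\rho_k\le\frac{e^{-\gamma}\rho_{k-1}+\theta}{1-\theta}.$$
So $\limsup\rho_k\le\theta/(1-\theta-e^{-\gamma})$. As $h$ does not decrease between shocks, $\limsup(1-h)\le\theta/(1-e^{-\gamma})$. $\square$

The main step is to show that shocks of order $1/k$ can bring the state polynomially close to a pure profile. Write $\operatorname{dist}(x,s)=\sum_i(1-x_{is_i})$.

**Lemma 3.3.** *There is $\delta>0$, depending only on the game, with the following property. Let $K>0$, and suppose $\varepsilon_k\ge K/k$ for all large $k$. Let an $\varepsilon$-orbit be given up to some finite time. Then for every sufficiently large $k$ it can be continued so that $\operatorname{dist}(x(k),s)\le k^{-\delta K}$ for some $s\in W$.*

*Proof.* Wait until the bound on $\varepsilon_k$ applies. From then on, use only shocks of size at most $K/k$ that leave the probabilities of unused strategies unchanged. The argument for (3.1) applies with budget $K/k$ and without the last term. Uniformly over all these continuations, we obtain
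$$m(x(k))=O(k^{nBK}e^{-gk}),\qquad D(x(k))\le nK\ln k+O(1).\tag{3.2}$$
If $d=0$, then $W$ is a single profile and we are done. Assume $d\ge1$.

Such a shock can add to $z$ any vector $w$ with $\|w\|_\infty\le K/(2k)$. To do so, multiply $x_{ia}$ by $e^{w_{ia}}$ for $a\in W_i$, with $w_{i0}=0$, and rescale to restore the total probability of $W_i$. Each coordinate is multiplied by at least $e^{-K/k}\ge1-K/k$, as required.

By (2.1), (3.2) and Grönwall's inequality, there is $k_1$ such that all these continuations satisfy
$$\|z(k^-)-\Psi(z(k-1))\|_\infty\le K/(4k)\qquad(k>k_1).$$
Half of the available displacement therefore suffices to cancel the influence of unused strategies. Fix the orbit up to time $k_1$, and define
$$U_{k_1}=\{z(k_1)\},\qquad U_k=\Psi(U_{k-1})+\Big[-\frac K{4k},\frac K{4k}\Big]^d .$$
By induction, every point of $U_k$ is the value of $z(k)$ on one of our continuations.

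Since $\Psi$ preserves volume, the Brunn–Minkowski inequality gives
$$\operatorname{vol}(U_k)^{1/d}\ge\operatorname{vol}(U_{k-1})^{1/d}+K/(2k).$$
Put $L=K\ln k$ and $R=2n/q_{\min}$. Summing this inequality and using (2.2) and (3.2), we find for large $k$ that
$$\operatorname{vol}(U_k)\ge(L/3)^d,\qquad U_k\subseteq[-RL,RL]^d .$$

There are at most $d^2$ slabs of the form $|z_{ia}-z_{ib}|\le2\delta L$, with $a\ne b$ in $W_i$. Each meets the cube in volume at most $4\delta L(2RL)^{d-1}$. Choose $\delta$ so that $4\delta d^2(2R)^{d-1}<3^{-d}$. Then some point of $U_k$ avoids all the slabs.

At a corresponding state, every strategy in $W_i$ except the most likely one has probability at most $e^{-2\delta L}=k^{-2\delta K}$. The distance to the profile of most likely strategies is at most $dk^{-2\delta K}+m$. This is at most $k^{-\delta K}$ for large $k$. $\square$

Near a pure profile, one shock suffices to follow an arc.

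**Lemma 3.4.** *Let $s\to s'$ be an arc, let $A'\ge1$, and put $A=A'+1+(2\Lambda/\gamma)(A'+2)$. The following holds for all sufficiently small $\eta>0$. If $\operatorname{dist}(x(k),s)\le\eta^A$ and $\varepsilon_{k+1}\ge\eta$, the orbit can be continued so that*
$$\operatorname{dist}(x(k+1+\tau),s')\le\eta^{A'},\qquad\tau=\lceil(2/\gamma)(A'+2)\ln(1/\eta)\rceil .$$

*Proof.* Let the arc change agent $i$'s strategy from $a$ to $b$. At time $k+1$, reassign a fraction $\eta$ of her mixed strategy to $b$. Apply no other shock.

Let $\nu$ be the total probability of the strategies appearing in neither $s$ nor $s'$. The shock does not increase $\nu$, and $\dot\nu\le\Lambda\nu$. So throughout the period,
$$\nu\le\eta^Ae^{\Lambda(\tau+1)}\le e^{2\Lambda}\eta^{A'+1}.$$
For small $\eta$ this gives $u_{ib}-u_{ia}\ge(1-\nu)\gamma-\nu\Lambda\ge\gamma/2$. At the end, $x_{ia}/x_{ib}\le\eta^{-1}e^{-\gamma\tau/2}\le\eta^{A'+1}$. Hence $\operatorname{dist}(x,s')=x_{ia}+\nu\le\eta^{A'}$ for small $\eta$. $\square$

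**Theorem 3.2.** *For every nondegenerate game there is $K<\infty$ such that, if $\liminf_kk\varepsilon_k>K$, every interior point starts an $\varepsilon$-orbit that has every profile of $H$ as a limit point.*

*Proof.* Put $A_0=1$ and $A_{l+1}=A_l+1+(2\Lambda/\gamma)(A_l+2)$. Take $K=\max(2,A_{|S|}/\delta)$.

Suppose the orbit has been built up to some time, and let $s^*\in H$. For large $k$ and $\eta=1/k$, Lemma 3.3 brings $x(k)$ within $\eta^{A_{|S|}}$ of some $s\in W\subseteq H$. There is a path of at most $|S|$ arcs from $s$ to $s^*$.

Applying Lemma 3.4 along this path brings the state within $\eta$ of $s^*$. This takes time $O(\ln k)$, so it ends before time $2k$. The budget is therefore at least $K/(2k)\ge\eta$ throughout, as the lemma requires.

The resulting state is interior. Repeat the construction with $k\to\infty$, choosing each $s^*\in H$ infinitely often. $\square$

## 4 Features and Optimization

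In [16], the bound given by $X_W$ is shown to be tight for orbits that start within that face. To identify the margin below the threshold, we need tightness for orbits that start in the interior of $X$. The next result is proved in Appendix A.

**Theorem 4.1.** *In a nondegenerate game, the limit points of interior orbits of the flow are dense in $X_W$.*

**Theorem 4.2.** *Fix a nondegenerate game, and let $c$ and $K$ be the constants of Theorems 3.1 and 3.2. For every multilinear feature $F$ and every budget with $\varepsilon_k\to0$,*
$$\operatorname{mar}_\varepsilon(F)=\begin{cases}\min_{s\in W}F(s)&\text{if }\limsup_kk\varepsilon_k<c,\\[2pt] \min_{s\in H}F(s)&\text{if }\liminf_kk\varepsilon_k>K.\end{cases}$$

*Proof.* The first case follows from Theorems 3.1 and 4.1, since $F$ attains its minimum over $X_W$ at a vertex. In the second case, Lemma 3.2 gives $h\to1$ on every $\varepsilon$-orbit, so $\liminf F\ge\min_HF$. The orbit of Theorem 3.2 attains this bound. $\square$

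The two minima have very different complexity. The next result is proved in Appendix B.

**Theorem 4.3.** *Every language in PSPACE has a polynomial-time reduction to nondegenerate games with a distinguished agent, the firm, such that:*

1. *Every edge game is zero-sum with integer payoffs, and every agent has at most two strategies. The payoffs, degree and treewidth are bounded by absolute constants.*
2. *The firm's payoff $u_*$ has range $[0,1]$. The face $X_W$ is a square, and $u_*=1$ on it.*
3. *$\min_Hu_*=0$ if the input is in the language, and $\min_Hu_*=1$ otherwise.*

**Corollary 4.1.** *Fix a budget $\varepsilon$. Given a nondegenerate game with rational payoffs, an agent $i$ and a rational $\theta$, consider the problem of deciding whether $\operatorname{mar}_\varepsilon(u_i)\ge\theta$.*

*(a) If $k\varepsilon_k\to0$, it can be solved in polynomial time.*

*(b) If $\varepsilon_k\to0$ and $k\varepsilon_k\to\infty$, it is PSPACE-complete. For payoffs with range $[0,1]$, approximating the margin within any additive error below $1/2$ is PSPACE-hard.*

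*Proof.* The sets $W_j$ are computable in polynomial time [16, Theorem 4.1]. To minimize $u_i$ over $W$, try each $a\in W_i$ and minimize separately over each neighbor's strategy. This proves (a).

The set $H$ consists of the profiles reachable from any one profile of $W$. By Savitch's theorem, we can test reachability, and hence minimize over $H$, in polynomial space. Hardness follows from Theorems 4.2 and 4.3. $\square$

When the shocks have a fixed size, no adversary is needed.

**Corollary 4.2.** *In the games of Theorem 4.3, let $\varepsilon_k=\eta$ for all $k$, where $0<\eta\le1/(10n)$. Let the $\xi_k$ be independent and uniform on $X$. From every interior start, almost surely $\liminf u_*=0$ if the input is in the language, and $\liminf u_*\ge0.8$ otherwise.*

*Proof.* The second claim follows from Lemma 3.2 with $\gamma=1$.

For the first, fix an open neighborhood of a profile in $H$. Let $X_0$ be the compact set of states whose coordinates are all at least $\eta/4$. Whatever the past, each shock lands in $X_0$ with probability at least $2^{-n}$.

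By Theorem 3.2, some finite sequence of shocks leads from any given point of $X_0$ into the neighborhood. By continuity, so do nearby shocks from nearby points. Compactness gives a uniform bound on the length of the sequence and a uniform positive probability of success. The neighborhood is therefore visited infinitely often almost surely. Apply this to a countable base of neighborhoods of a profile with $u_*=0$. $\square$

There is also a consequence for the flow without shocks. Call a closed set *stable* if orbits that start sufficiently near it remain in any prescribed neighborhood of it. A stable set containing $s$ also contains $s'$ for every arc $s\to s'$, because orbits starting arbitrarily near $s$ converge to $s'$. So every stable set containing $X_W$ contains $H$. By Lemma 3.2, $\{h=1\}$ is such a set. Hence the best payoff guarantee obtainable from a stable relaxation is $\min_Hu_i$, which is PSPACE-hard to approximate.

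## 5 Concluding Remarks

For nondegenerate games, the relaxation of [16] gives exact margins under all shocks of size $o(1/t)$. For vanishing shocks of size $\omega(1/t)$, no polynomial-time method has a nontrivial additive guarantee on the margin, unless P = PSPACE.

We have not determined the margin for budgets $\alpha/t$ with $c\le\alpha\le K$, where it may pass through intermediate values. Games with several equilibria or with payoff ties may have other thresholds. We also do not know whether hardness persists when the network is a tree.

## A Proof of Theorem 4.1

If $d=0$, the claim follows from Theorem 3.1. Otherwise, let $U\subset\mathbb R^d$ be an open ball. We find an interior orbit with a limit point in $p(\overline U)$.

By Lemma 3.1(b), the coordinates $(z,y)$ are obtained from the full logarithmic coordinates by a triangular linear map with unit diagonal. So the flow preserves volume in $(z,y)$.

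The function
$$D_W(z)=D(p(z))=\sum_i\Big(\ln\sum_{a\in W_i}e^{z_{ia}}-\sum_{a\in W_i}q_{ia}z_{ia}\Big)$$
has bounded gradient, and is conserved by the flow on the face [16, Theorem 3.2]. By (2.1), its derivative along interior orbits is $O(m)$. The set $Q=\{D_W\le\sup_UD_W+1\}$ is compact by (2.2). For $z\in Q$ and $r=(i,a)$ we have $x_r\le x_r/x_{i0}=O(e^{y_r})$.

For a large constant $T$, define
$$J_k=\{z\in U,\ |y_r+g_rk+T|\le1\text{ for all }r\},\qquad I=\{z\in Q,\ |y_r+T|\le2\text{ for all }r\}.$$
Take an orbit that lies in $J_k$ at time $k$, and follow it backward. As long as $z\in Q$ and $|y_r+g_rt+T|\le2$ for all $r$, we have $m=O(e^{-T-gt})$. During this period $D_W$ and each $y_r+g_rt$ change by $O(e^{-T})$ in total, uniformly in $k$. For large $T$ these changes are below $1$, so both conditions hold all the way back to time $0$.

Thus the sets $\Phi^{-k}(J_k)$ all lie in $I$, which has finite volume, and they all have the same positive volume. Some point therefore belongs to infinitely many of them. Its orbit has $z(k)\in U$ infinitely often, and $m\to0$ by Theorem 3.1. So it has a limit point in $p(\overline U)$. $\square$

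## B Proof of Theorem 4.3

Fix a finite alphabet $\Sigma$, a symbol $\top\in\Sigma$, and a rule $\varphi:\Sigma^3\to\Sigma$ with $\varphi(\cdot,\top,\cdot)=\top$. Index a ring by $1,\dots,N$, where $N\ge3$. A word $c^0\in\Sigma^N$ evolves by
$$c_i^{t+1}=\varphi(c^t_{i-1},c^t_i,c^t_{i+1}).$$
Say that $c^0$ is *accepted* if $c_1^t=\top$ for some $t$.

For a suitable fixed rule, acceptance is PSPACE-hard. Take a one-tape polynomial-space machine for a PSPACE-complete language, pad its tape, and store its state in the scanned cell. Let it write $\top$ in cell $1$ when it accepts.

**The game.** Every agent $v$ except the firm is either on ($s_v=1$) or off ($s_v=0$). Her *gain* is her payoff from on minus her payoff from off. We use two kinds of zero-sum transfer.

- A *link* $v\to v'$ of weight $w$ makes $v$ pay $ws_vs_{v'}$ to $v'$. It adds $ws_v$ to the gain of $v'$, and subtracts $ws_{v'}$ from the gain of $v$.
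- A *threshold* $\theta$ makes $v$ pay $\theta s_v$ to one agent she is linked with. It subtracts $\theta$ from her gain and changes no other gain.

There is a *cell* $(i,\ell)$ for each column $i$ of the ring and each layer $\ell\in\mathbb Z_3$. Its *parents* are $(i+j,\ell-1)$ and its *children* are $(i+j,\ell+1)$, for $j\in\{-1,0,1\}$. Put $P=12(|\Sigma|^3+1)$. The agents are as follows.

- Each cell has one *worker* for each triple $\sigma=(\sigma_{-1},\sigma_0,\sigma_1)\in\Sigma^3$. Her symbol is $\varphi(\sigma)$ and her threshold is $3P+11$.
- Cell $(i,0)$ also has a *seed* $a_i$, with symbol $c_i^0$ and threshold $-1$. Workers and seeds are the *members* of their cells.
- Each column has a *latch* $b_i$. The threshold of $b_1$ is $2P-1$, and that of every other latch is $2P+1$.
- There is a *raider* $o$ with threshold $2$, and there is the firm, which has one strategy. The raider pays the firm $u_*=1-s_o$, so her net threshold is $1$.

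The links are these.

1. Each member $v$ of the parent $(i+j,\ell-1)$ links to each member $v'$ of $(i,\ell)$. The weight is $4$ if $v'$ is a worker whose entry $\sigma_j$ is the symbol of $v$, and $2$ otherwise.
2. Each $b_i$ links with weight $P$ to every worker in columns $i-1,i,i+1$.
3. Each $a_i$ links to $b_i$ with weight $2P$.
4. For $i<N$, $b_i$ links to $b_{i+1}$ with weight $2$.
5. Each worker of cell $(1,1)$ with symbol $\top$ links to the raider with weight $2$.

The links of type 1 entering any member have total weight at most $P$. Each column has a bounded number of agents, and links join only equal or adjacent columns, counting the raider and the firm in column $1$. This gives property 1. All weights are even and all net thresholds are odd, so there are no ties.

**The equilibrium.** Define $q$ as follows. The seed $a_1$ is on with probability $1-1/(2P)$, and the latch $b_1$ is on with probability $1/(2P)$. All other seeds are on. All other latches, all workers and the raider are off.

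At $q$, the gains of $a_1$ and $b_1$ are zero. Every other seed has gain $1$. The latch $b_2$ has gain $1/P-1$, and the later latches and the raider have gain $-1$. Every worker has a latch that is off, so her gain is at most $2P+P-(3P+11)<0$. Thus $q$ is an equilibrium, and all agents except $a_1,b_1$ have unique best replies to it.

If $q'$ is any equilibrium, then $M(q',q)=-M(q,q')\ge0$. So every agent's strategy in $q'$ is a best reply to $q$, and $q'$ agrees with $q$ outside $a_1,b_1$. If these two agents are on with probabilities $\alpha$ and $\alpha'$, their gains are $1-2P\alpha'$ and $2P\alpha-2P+1$.

If $\alpha'>1/(2P)$, then $\alpha=0$ and hence $\alpha'=0$. If $\alpha'<1/(2P)$, then $\alpha=1$ and hence $\alpha'=1$. So $\alpha'=1/(2P)$, and the indifference of $b_1$ gives $q'=q$. This proves nondegeneracy and property 2.

Let $s^0$ be the profile in which exactly the seeds are on. It belongs to $W$, so $H$ is the set of profiles reachable from $s^0$. It remains to show that the raider can turn on if and only if $c^0$ is accepted.

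**If $c^0$ is accepted, the raider can turn on.** From $s^0$, turn on $b_1,\dots,b_N$ in order. Each has gain $1$ at its turn.

Suppose the members who are on are exactly one in each cell of layer $t \bmod 3$, and their symbols spell $c^t$. This holds for $t=0$. In each cell $(i,t+1)$, turn on the worker with triple $(c^t_{i-1},c^t_i,c^t_{i+1})$. Her gain is $3P+12-(3P+11)=1$, because layer $t+2$ is empty.

Then turn off the members of layer $t$. A worker there has negative gain because her parents are empty. A seed has negative gain because her latch is on. This restores the hypothesis with $t+1$ in place of $t$.

If $c^0$ is accepted, then $c_1^t=\top$ for some $t\equiv1\pmod3$. At that stage the raider has gain $1$.

**If the raider can turn on, $c^0$ is accepted.** Consider an arbitrary improvement path from $s^0$. Agents may turn off early or remain on for a long time, so we must show that data from different steps of the computation never mix.

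Call a worker *live* if she is on. Call a seed $a_i$ *live* if both $a_i$ and $b_i$ are on. Three rules follow from the weights.

- **(R1)** A seed cannot turn on while her latch is on. Her gain is then at most $P-2P+1<0$.
- **(R2)** The latch $b_i$ can turn on only if all workers in columns $i-1,i,i+1$ are off. Her gain is at most $1$ minus $P$ times the number of these workers who are on.
- **(R3)** Suppose each cell has at most one live member. Then a worker of $(i,\ell)$ with triple $\sigma$ can turn on only if no member of a child is on, and each parent $(i+j,\ell-1)$ has a live member with symbol $\sigma_j$.

To see (R3), note that all three of the worker's latches must be on. Every member of a parent who is on is then live, so each parent contributes at most $4$. A positive gain requires the full contribution of $12$ and no subtraction.

A *birth* is a step at which a member becomes live. By (R1), a seed is born only when her latch turns on. We assign a *date* to every birth, with date $0$ for seeds, and prove the following by induction along the path.

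- **(I1)** Births occur only in cells without a live member. A member born in column $i$ with date $t$ has symbol $c_i^t$.
- **(I2)** While a worker is live, no birth occurs in a parent of her cell. Her date is one more than the date of the latest birth in each parent.
- **(I3)** While $a_i$ is live, no worker is on in $(i,2)$ or in its children $(i-1,0),(i,0),(i+1,0)$.

No member is live at $s^0$, and only a birth can violate these statements. The birth of a seed preserves all three by (R2). So consider the birth of a worker $v$ in a cell $C=(i,\ell)$. By (I1), rule (R3) applies.

No member of a child of $C$ is on, so (I2) is preserved for all workers who are already live.

Suppose some seed $a_j$ is live. Then $C\ne(j,2)$, since a child of that cell has a member who is on. Also $C$ is not a child of $(j,2)$, since that cell has no live member. Hence (I3) is preserved, and $C$ contains no live seed.

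Suppose $C$ contains a live worker $v'$. By (I2), there has been no birth in a parent since $v'$ was born. The members now live in the parents are therefore the ones that were live then. By (R3), $v$ and $v'$ have the same triple. So $v=v'$, which is impossible because $v$ was off. Thus $C$ has no live member.

Finally, the three live members of the parents have the same date. If one is a seed, then (I3) forces those in adjacent columns to be seeds, so all three are seeds and have date $0$. Otherwise all three are workers. Their cells have the common parent $(i,\ell-2)$, so their dates agree by (I2).

Call the common date $t$, and give $v$ the date $t+1$. By (R3) and (I1), her symbol is $\varphi(c^t_{i-1},c^t_i,c^t_{i+1})=c_i^{t+1}$. By (I1), the live member of each parent is the one born there most recently, so (I2) holds for $v$. This completes the induction.

The raider can turn on only when a worker in column $1$ with symbol $\top$ is on. By (I1), this implies $c_1^t=\top$ for some $t$. Property 3 follows. $\square$

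## C Almost Every Game Is Nondegenerate

Fix the strategy sets and a graph without isolated vertices. Each possible tie is a nontrivial linear equation in the payoffs, so ties occur only on a null set.

Suppose $q\ne q'$ are equilibria. Then $M(q,q')=M(q',q)=0$, so each is a best reply to the other. Both therefore make every agent indifferent on the union of her two supports. Define $Z$ and $\beta$ for the face spanned by these unions, as in Lemma 3.1. The form $\beta$ is antisymmetric, and $q-q'$ is a nonzero vector in its kernel. For every $v$ in this kernel, $\sum v_{ia}u_{ia}(x)$ is constant on the face. Evaluating at $q$ shows that the constant is zero.

Now start from any game, and let each agent $i$ receive an extra amount $w_{ia}$ from a fixed neighbor when she plays $a$. On every face this leaves $\beta$ unchanged, and it adds $\sum v_{ia}w_{ia}$ to the constant belonging to a kernel vector $v$. So the vectors $w$ that produce several equilibria lie in finitely many hyperplanes. By Fubini's theorem, the games with several equilibria form a null set. $\square$
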